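\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb E}\def\R{\mathbb R}\def\C{\mathbb C}
\def\ALG{\mathsf{ALG}}\def\OPT{\mathsf{OPT}}\def\Par{\mathsf P}
\def\eps{\varepsilon}\def\tO{\widetilde O}\def\de{\mathrm d}
\def\<{\langle}\def\>{\rangle}
\def\bx{\boldsymbol x}\def\bs{\boldsymbol\sigma}\def\sX{\mathsf X}
\def\cH{\mathcal H}\def\cK{\mathcal K}\def\cC{\mathcal C}\def\cS{\mathcal S}
\def\cE{\mathcal E}\def\cV{\mathcal V}\def\fh{\mathfrak h}
\renewcommand{\Re}{\operatorname{Re}}\renewcommand{\Im}{\operatorname{Im}}

\title{Quantum Optimization of Mean-field Spin Glasses\\ and the Extended Parisi Formula}
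\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The energy that message passing algorithms reach in an Ising mixed $p$-spin glass is described by an extension of the Parisi formula, due to El Alaoui, Montanari and Sellke. We ask whether a quantum algorithm can exceed the value $\ALG$ of this variational principle.

We prove that it cannot, for every mixture, if it accesses the Hamiltonian through at most $N^c$ phase queries, where $c>0$ is an absolute constant. The computation between queries is unrestricted. In particular, the quantum approximate optimization algorithm does not exceed $\ALG$ at depth $N^{c/3}$, even when its angles, of size up to $N^{c/3}$, are optimized for the instance. Earlier obstructions for this algorithm stop at logarithmic depth.

The proof uses neither an overlap gap nor stability of the algorithm. A contour integral reduces an arbitrary algorithm to one spin coupled to a bosonic bath. The Hamilton--Jacobi--Bellman equation dual to the extended Parisi formula turns any energy above $\ALG$ into a stable solution of the TAP equations. We then show that such a solution cannot be created.
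\end{abstract}

\section{Introduction}

Let $\boldsymbol G^{(p)}\in(\R^N)^{\otimes p}$, $p\ge2$, have independent standard Gaussian entries. The mixed $p$-spin Hamiltonian is
\[
H_N(\bx)=\sum_{p\ge2}c_pN^{-(p-1)/2}\<\boldsymbol G^{(p)},\bx^{\otimes p}\>,\qquad \bx\in[-1,1]^N .
\]
Its covariance is $N\xi(\<\bx,\bx'\>/N)$, where the mixture $\xi(t)=\sum_pc_p^2t^p$ is assumed nonzero and finite at some $t>1$. The task is to find $\bs\in\Sigma_N=\{\pm1\}^N$ with $H_N(\bs)$ large.

Given $\gamma:[0,1)\to\R_{\ge0}$, let $\Phi_\gamma$ solve
\begin{equation}\label{eq:pde}
\partial_t\Phi+\tfrac12\xi''(t)\big(\partial_x^2\Phi+\gamma(t)(\partial_x\Phi)^2\big)=0
\end{equation}
with $\Phi_\gamma(1,x)=|x|$, and put $\Par(\gamma)=\Phi_\gamma(0,0)-\frac12\int_0^1t\xi''(t)\gamma(t)\,\de t$. The limit $\OPT$ of $\max_{\Sigma_N}H_N/N$ is the minimum of $\Par$ over integrable non-decreasing $\gamma$ \cite{AC}. El Alaoui, Montanari and Sellke \cite{EMS} dropped monotonicity. Writing $\mathscr L$ for the set of $\gamma\ge0$ such that $\xi''\gamma$ is integrable and has bounded variation on each $[0,t]$, $t<1$, they considered
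\[
\ALG=\inf_{\gamma\in\mathscr L}\Par(\gamma).
\]
When the infimum is attained, their incremental message passing algorithm reaches $\ALG-\eps$ with a number of gradient evaluations that is bounded in $N$. They showed that no algorithm of that form does better, and proposed $\ALG$ as a computational threshold. Huang and Sellke \cite{HS} later proved, for even $\xi$, that it bounds all algorithms that are Lipschitz in the disorder.

Quantum algorithms are a serious test of this proposal. An algorithm that evaluates $H_N$ in superposition has no transcript on which to condition. It need not be stable either, and on other random oracles a few quantum queries solve search problems that need exponentially many classical ones \cite{YZ,HOB}. We obtain the following results.
\begin{enumerate}
\item No quantum algorithm making $N^c$ phase queries to $H_N$ exceeds $\ALG$, apart from an event of probability $e^{-\sqrt N}$. There is no parity assumption on $\xi$, and the infimum need not be attained.
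\item With high probability, the same bound holds simultaneously for all states of the quantum approximate optimization algorithm (QAOA) whose depth and cost angles are at most $N^{c/3}$.
\item The mean-field equations of an arbitrary quantum algorithm have no solution above $\ALG$. This remains true if the equations are violated by an inverse polynomial in the number of queries.
\end{enumerate}

\subsection{Further background}

Lower bounds for the QAOA \cite{FGG14} on spin glasses have come from the overlap gap property. On sparse instances they hold until the light cone covers the graph, that is, up to a small multiple of $\log N$ layers \cite{FGG20,CLSS,Goh}. In this regime Chen, Huang and Marwaha \cite{CHM} identified $\ALG$ as the barrier, for even predicates and large density. In dense models the light cone covers everything after one layer. There, Basso, Gamarnik, Mei and Zhou \cite{BGMZ} separated constant-depth QAOA from $\OPT$ for pure even $p\ge4$, and Anshu and Metger \cite{AM} reached depth $o(\log\log N)$. I know of no earlier bound at the level $\ALG$ for depth beyond $\log N$, or for unrestricted operations between queries.

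At fixed depth the QAOA energy is given by a recursion \cite{FGGZ,BGMZ}. Boulebnane et al.\ \cite{BKS} rewrote it as the dynamics of a spin coupled to bosons, with a finite-size error whose exponent decays factorially in the depth. The chains of Section~\ref{sec:chain} are their system, with the spin replaced by an arbitrary quantum system. For the Sherrington--Kirkpatrick model, the fixed-depth energy is reported to converge to $\OPT$ as the depth grows \cite{OAI}.

Several tools are borrowed. Completely bounded norms were applied to query complexity in \cite{ABP}. Lemma~\ref{lem:contour} is a weighted integral formula of Berndtsson--Andersson type \cite{BA}. Our potential is a regularization of the value function of \cite{EMS}; related potentials appear in \cite{CPS,JSS}. The idea that stable local optima are out of reach is developed for low-degree algorithms in \cite{HS2}.

\subsection{Notations}

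Inner products are antilinear in the first argument. We write $|\cdot|$ for Hilbert norms, $\|\cdot\|$ for operator norms, and $|\cdot|_1$ for the entrywise $\ell^1$ norm. The number of queries is $T$. Constants $C,C_0$ may depend on $\xi$ and $\eps$. We write $A\lesssim B$, or $A=\tO(B)$, if $|A|\le C_0T^{k}B$ with an \emph{absolute} exponent $k$. Throughout,
\[
\eta=T^{-K},
\]
where $K$ is an absolute constant chosen large compared with all these exponents, and $T$ is large given $\xi,\eps,K$.

\section{Main results}

\subsection{Value achieved by quantum query algorithms}

\begin{definition}
A \emph{$T$-query algorithm} has a query register with basis $\sX^N$, where $\sX\subset[-1,1]$ is any finite set, and a workspace of any size. It applies $V_TO_TV_{T-1}\cdots O_1V_0$ to a fixed state and measures an output $\bs\in\Sigma_N$. The unitaries $V_j$ are arbitrary but do not depend on $H_N$, and
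\[
O_j|\bx\>=e^{i\theta_jH_N(\bx)}|\bx\>,\qquad \theta_j\in[-1,1].
\]
\end{definition}

Randomness and intermediate measurements can be purified. Controlled queries are obtained by including $0$ in $\sX$, and larger angles by repetition.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. For every mixture $\xi$, every $\eps>0$ and all $N\ge N_0(\xi,\eps)$, the output of any algorithm with $T\le N^c$ queries satisfies
\[
\mathbb P\big(H_N(\bs)/N\ge\ALG+\eps\big)\le e^{-\sqrt N}.
\]
The probability is over the disorder and the measurement.
\end{theorem}

\begin{remark}
The model contains first-order methods: a gradient can be estimated to root-mean-square accuracy $\delta$ per coordinate with $O(\delta^{-2})$ queries, by applying them to a wave packet of width $\delta$ and measuring its momentum \cite{Jor}. Thus Theorem~\ref{thm:main} is the converse to the algorithm of \cite{EMS}. The bound is strictly below $\OPT$ for instance in the pure models with even $p\ge4$, which have an overlap gap; see \cite{HS}.
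\end{remark}

\begin{remark}
The exponent $c$ is small and I have not optimized it. The theorem does not cover exponentially large angles, evolution in continuous time, or algorithms that read the whole input.
\end{remark}

\subsection{The quantum approximate optimization algorithm}

Let $\mathsf B$ be the sum of the Pauli $X$ operators. The QAOA state of depth $L$ is
\[
\psi_{\beta,\theta}=e^{-i\beta_L\mathsf B}e^{-i\theta_LH_N}\cdots e^{-i\beta_1\mathsf B}e^{-i\theta_1H_N}|+\>^{\otimes N}.
\]

\begin{corollary}
Fix $\eps>0$. With probability tending to one, $\<\psi_{\beta,\theta},H_N\psi_{\beta,\theta}\>\le N(\ALG+\eps)$ simultaneously for all $L\le N^{c/3}$, all $\beta\in\R^L$ and all $\theta\in[-N^{c/3},N^{c/3}]^L$.
\end{corollary}
\begin{proof}
Fix the angles. By Theorem~\ref{thm:main} and Markov's inequality, outside a set of disorders of probability $Ne^{-\sqrt N}$, the measured energy exceeds $N(\ALG+\eps/2)$ with probability at most $1/N$. With high probability $\max_{\Sigma_N}|H_N|\le CN$. The expected energy per spin is then $CN$-Lipschitz in each angle, and it is periodic in each $\beta_j$. Take a union bound over a grid of mesh $N^{-3}$, which has $e^{O(L\log N)}$ points.
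\end{proof}

\section{The single-site problem}\label{sec:chain}

Let $\fh=\ell^2(\mathbb N;\C)$. On its bosonic Fock space let $b(w),b^*(w)$ be the annihilation and creation operators, so that $[b(w),b^*(w')]=\<w,w'\>$. Put $\phi(w)=b(w)+b^*(w)$.

\begin{definition}
A \emph{chain} of length $n$ consists of a separable Hilbert space $\mathcal A$, a unit vector $\psi\in\mathcal A$, self-adjoint contractions $X_1,\dots,X_n$ on $\mathcal A$, and \emph{bath vectors} $w_1,\dots,w_n\in\fh$. On $\cH=\mathcal A\otimes\mathrm{Fock}(\fh)$ we set $\Omega=\psi\otimes\mathrm{vac}$, $\<A\>=\<\Omega,A\Omega\>$, and
\[
U_k=e^{iX_k\phi(w_k)}\cdots e^{iX_1\phi(w_1)},\qquad x_k=U_k^*X_kU_k,\qquad v_k=x_k\Omega,\qquad h_k(w)=U_k^*\phi(w)U_k .
\]
\end{definition}

The $X_k$ need not commute; they encode the operations between queries. The commutation relations give
\begin{gather}
h_k(w)=h_{k-1}(w)+2\Im\<w_k,w\>\,x_k,\qquad [x_k,h_k(w)]=0,\qquad [h_k(w),h_k(w')]=2i\Im\<w,w'\>,\label{eq:ccr}\\
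U_k^*b(w)U_k\,\Omega=i\sum_{j\le k}\<w,w_j\>v_j.\label{eq:ann}
\end{gather}
Identities between unbounded operators are understood on the smooth vectors of the number operator. All operators below preserve these vectors.

\begin{theorem}\label{thm:chain}
Let $\xi$ be a polynomial, $\eps>0$, $T\ge T_0(\xi,\eps)$ and $\theta_1,\dots,\theta_T\in[-1,1]$. Consider a chain of length $T+1$ with $X_{T+1}^2=1$ and
\begin{equation}\label{eq:sc}
\big|\<w_j,w_k\>-\theta_j\theta_k\,\xi'(\<v_j,v_k\>)\big|\le\eta\qquad\text{for all }j,k\le T.
\end{equation}
Then $\;2\sum_{j\le T}\theta_j\Im\xi(\<v_j,v_{T+1}\>)\le\ALG+\eps$.
\end{theorem}

With $\eta=0$, \eqref{eq:sc} is the mean-field equation, and the sum in the conclusion is the energy. Errors in this equation can be amplified exponentially in $T$. The point of Theorem~\ref{thm:chain} is that the bound on the energy survives polynomially small errors nonetheless.

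Section~\ref{sec:reduction} deduces Theorem~\ref{thm:main} from Theorem~\ref{thm:chain}. Section~\ref{sec:fixed} shows that a chain satisfying \eqref{eq:sc} has no nontrivial stable TAP solution. Section~\ref{sec:ascent} constructs one whenever the energy exceeds $\ALG$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:reduction}

We may assume that $\xi$ is a polynomial. Indeed, condition on the part of $H_N$ of degree above $D$ and absorb its phases into the $V_j$. For $D$ large, this part is at most $\eps N$ on $\Sigma_N$ with probability $1-2e^{-N}$, by a union bound. Truncation also increases $\ALG$ by at most $\eps$. This is because $\ALG$ is an infimum over step functions \cite[Section 6.1]{EMS}, and for a step function $\Par(\gamma)$ is continuous under truncation by the Cole--Hopf formula. So let $\deg\xi=D$. By adding idle queries we take $T=\lfloor N^c\rfloor$.

\subsection{The path integral}

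Let $n=2T+1$ and $*=T+1$. Extend the angles by $\theta_*=0$ and $\theta_{n+1-a}=-\theta_a$. Put $\sX_*=\{\pm1\}$ and $\sX_a=\sX$ for $a\ne*$. Let $\mathbb V\cong\C^d$, $d=n(n+1)/2$, be the space of complex symmetric $n\times n$ matrices, with the Frobenius norm and the bilinear pairing $Q\cdot\zeta=\sum_{a,b}Q_{ab}\zeta_{ab}$.

Expand each query, on both sides of the expectation of $e^{\lambda H_N(\bs)}$, in the basis of the query register. Averaging over the disorder gives
\begin{equation}\label{eq:path}
\E\,e^{\lambda H_N(\bs)}=\sum_{\bx^1,\dots,\bx^n}\<\psi,\Pi_n(\bx^n)\cdots\Pi_1(\bx^1)\psi\>\;e^{-N\cS(R)},\qquad R_{ab}=\<\bx^a,\bx^b\>/N .
\end{equation}
Here $\Pi_a$ is a projection-valued measure on $\sX_a^N$ that does not depend on the disorder, and
\[
\cS(\zeta)=S(\zeta)-\lambda E(\zeta)-\frac{\lambda^2}2\xi(\zeta_{**}),\qquad
S(\zeta)=\frac12\sum_{a,b}\theta_a\theta_b\xi(\zeta_{ab}),\qquad E(\zeta)=i\sum_a\theta_a\xi(\zeta_{a*}).
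\]
We take $\lambda=\eta^5$.

For a function $f$ on $\sX_1\times\dots\times\sX_n$, let $\|f\|_{\rm h}$ be the supremum of $\|\sum_xf(x)P_n(x_n)\cdots P_1(x_1)\|$ over all projection-valued measures $P_a$ on a common Hilbert space. The Haagerup tensor product embeds isometrically in the free product (\cite{CES}; see \cite[Chapter 5]{Pis}). In the present setting this says
\[
\|f\|_{\rm h}=\inf\prod_a\max_{x_a}\|A_a(x_a)\|,
\]
the infimum being over matrix factorizations $f(x)=A_n(x_n)\cdots A_1(x_1)$. Tensor products of factorizations are factorizations. Hence the norm is submultiplicative, and
\begin{equation}\label{eq:tensor}
\Big|\sum_{\bx^1,\dots,\bx^n}\<\psi,\Pi_n(\bx^n)\cdots\Pi_1(\bx^1)\psi\>\,e^{-NQ\cdot R}\Big|\le e^{N\Gamma(Q)},\qquad
\Gamma(Q):=\log\big\|e^{-Q\cdot xx^{\sf T}}\big\|_{\rm h}.
\end{equation}
Monomials have norm at most one, so $|\Gamma(Q)-\Gamma(Q')|\le|Q-Q'|_1$.

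The \emph{time-ordered matrix} of vectors $v_1,\dots,v_n$ is the $\zeta\in\mathbb V$ with $\zeta_{ab}=\<v_a,v_b\>$ for $a\ge b$. These matrices form a closed convex cone $\cK$, on which
\[
\Re S(\zeta)=\frac12\sum_pc_p^2\Big|\sum_a\theta_av_a^{\otimes p}\Big|^2\ge0 .
\]
Let $\cK^*=\{Q:\Re Q\cdot\zeta\ge0\text{ on }\cK\}$. By self-duality of the positive semidefinite cone, $Q\in\cK^*$ if and only if there are vectors $w_a$ with $\<w_a,w_b\>=2Q_{ab}$ for $a>b$ and $|w_a|^2=2\Re Q_{aa}$. Consider all chains with these bath vectors in which $X_a$ has spectrum in $\sX_a$. Let $\cC(Q)$ be the closure of the set of time-ordered matrices of their vectors $v_a$. Direct sums show that $\cC(Q)$ is convex.

\begin{lemma}\label{lem:tilt}
If $Q\in\cK^*$ and $|\Lambda|_1\le1$, then
\[
\Gamma(Q+\Lambda)\le-\min_{\zeta\in\cC(Q)}\Re\Lambda\cdot\zeta+2|\Lambda|_1^2 .
\]
For $Q,Q'\in\cK^*$, the Hausdorff distance between $\cC(Q)$ and $\cC(Q')$ is $\tO(|Q-Q'|)$.
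\end{lemma}
\begin{proof}
Unimodular functions of one variable do not change $\|\cdot\|_{\rm h}$, so we may assume that $Q$ has real diagonal. Then $e^{-Q\cdot xx^{\sf T}}$ is the vacuum expectation of $e^{ix_n\phi(w_n)}\cdots e^{ix_1\phi(w_1)}$. Given $P_a$ and $\psi$, form the chain with $X_a=\sum_xxP_a(x)$, and set
\[
\Psi[g]=\sum_xg(x)\,P_n(x_n)\cdots P_1(x_1)\psi\otimes e^{ix_n\phi(w_n)}\cdots e^{ix_1\phi(w_1)}\mathrm{vac}.
\]
Projecting on the vacuum shows that $e^{\Gamma(Q+\Lambda)}$ is at most the supremum over chains of $|\Psi[e^{-\Lambda\cdot xx^{\sf T}}]|$. Now $|\Psi[1]|=1$, $|\Psi[g]|\le1$ for monomials $g$, and $\<\Psi[1],\Psi[x_ax_b]\>=\<v_a,v_b\>$ for $a\ge b$. Expanding the exponential proves the first claim.

Next, $\<\Psi[1],\Psi[x_ax_b]\>$ is a sum over pairs of paths $(x,x')$. It depends on $Q$ only through the exponential of a quadratic form in $(x,x')$ whose coefficients are real-linear in $Q$. Its derivative along a segment in $\cK^*$ is therefore a combination of terms $\<\Psi[g],\Psi[g']\>$ with monomials $g,g'$. This proves the second claim.
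\end{proof}

\subsection{Linearization along a contour}

\begin{lemma}\label{lem:contour}
Fix $R\in\mathbb V$. Let $Q:\mathbb V\to\mathbb V$ be locally Lipschitz, with polynomially growing Lipschitz constant. Assume that $\Re[Q(\zeta)\cdot(\zeta-R)-\cS(\zeta)]+|\zeta|$ is bounded above. Then, in real orthonormal coordinates,
\[
e^{-N\cS(R)}=\Big(\frac N\pi\Big)^d\int_{\mathbb V}e^{-N\cS(\zeta)+NQ(\zeta)\cdot(\zeta-R)}\det\Big(-\frac{\partial Q}{\partial\bar\zeta}\Big)\,\de\zeta .
\]
\end{lemma}
\begin{proof}
Up to a constant, this is the integral over the graph of $Q$ of the form $e^{-N\cS(\zeta)+NQ\cdot(\zeta-R)}\,\de Q\wedge\de\zeta$ on $\mathbb V\times\mathbb V$. The form is holomorphic of top degree, hence closed. Interpolate linearly between $Q$ and $-|\zeta-R|^{2D}\,\overline{(\zeta-R)}$. The exponent is affine in $Q$, so exponential decay holds throughout, and Stokes' theorem shows that the integral is unchanged.

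On the new contour we integrate $e^{-N\cS}$ against a weight that is radial about $R$. By the mean value property, the result is $e^{-N\cS(R)}$ times the mass of the weight. To compute the mass, set $\cS=0$ and deform to $Q=-\overline{(\zeta-R)}$. This gives a Gaussian integral equal to one.
\end{proof}

In view of \eqref{eq:tensor}, we need a contour on which
\[
J(\zeta,Q):=\Re[Q\cdot\zeta-\cS(\zeta)]+\Gamma(Q)
\]
is small. Let $\mathbb D=\{\zeta:\max_{a,b}|\zeta_{ab}|\le2\}$.

\begin{lemma}\label{lem:choice}
There are $C_1=C_1(\xi,K)$ and a map $Q:\mathbb V\to\mathbb V$, with local Lipschitz constant at most $(T(1+|\zeta|))^{C_1}$, such that
\[
J(\zeta,Q(\zeta))\le\lambda(\ALG+3\eps)-\operatorname{dist}(\zeta,\mathbb D).
\]
\end{lemma}
\begin{proof}
\emph{Choice of the bath.} Let $\zeta\in\mathbb D$, and note that $\nabla S(\zeta)_{ab}=\frac12\theta_a\theta_b\xi'(\zeta_{ab})$. Multiply $\Re S$ by a smooth cutoff in each entry, equal to one on $\mathbb D$. The resulting function is nonnegative on $\cK$, and its Hessian is bounded by some $1/\mu$ with $1\le1/\mu\lesssim1$. Put
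\[
\zeta'=\operatorname{Proj}_{\cK}\big(\zeta-\mu\overline{\nabla S(\zeta)}\big),\qquad Q_0=\nabla S(\zeta)+\overline{(\zeta'-\zeta)}/\mu .
\]
The optimality conditions for the projection say that $Q_0\in\cK^*$ and $\Re Q_0\cdot\zeta'=0$. Taylor's inequality gives
\[
0\le\Re S(\zeta)+\Re\nabla S(\zeta)\cdot(\zeta'-\zeta)+\frac{|\zeta'-\zeta|^2}{2\mu}=\Re[S(\zeta)-Q_0\cdot\zeta]-\frac\mu2|Q_0-\nabla S(\zeta)|^2 .
\]
Let $\zeta''$ be the projection of $\zeta$ on $\cC(Q_0)$, and put $Q_1=Q_0+\overline{(\zeta''-\zeta)}/(4n^2)$. Lemma~\ref{lem:tilt} and the last display yield
\begin{equation}\label{eq:J}
J(\zeta,Q_1)\le\lambda\Re E(\zeta)+C\lambda^2-\frac\mu2|Q_0-\nabla S(\zeta)|^2-\frac{|\zeta''-\zeta|^2}{8n^2}.
\end{equation}

\emph{Bound on $\mathbb D$.} We claim that $J(\zeta,Q_1)\le\lambda(\ALG+2\eps)$. Note that $\ALG\ge0$, by Theorem~\ref{thm:chain} with zero angles. If $|Q_0-\nabla S(\zeta)|$ or $|\zeta''-\zeta|$ exceeds $\eta^2$, the right side of \eqref{eq:J} is negative, since $\lambda=\eta^5$.

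Otherwise there is a chain with bath $Q_0$ whose time-ordered matrix $\zeta^\circ$ is within $2\eta^2$ of $\zeta$. Its first $T+1$ steps satisfy \eqref{eq:sc}. Moreover $\Re Q_0\cdot\zeta'=0$ and $|\zeta'-\zeta|\le\eta^2$, so
\[
\frac12\sum_pp\,c_p^2\Big|\sum_a\theta_av_a^{\otimes p}\Big|^2=\Re\nabla S(\zeta^\circ)\cdot\zeta^\circ\lesssim\eta^2 .
\]
Thus $\sum_a\theta_a\xi(\<v_a,v_*\>)=\tO(\eta)$, and
\[
\Re E(\zeta^\circ)=\Big(\sum_{a<*}-\sum_{a>*}\Big)\theta_a\Im\xi(\<v_a,v_*\>)=2\sum_{a\le T}\theta_a\Im\xi(\<v_a,v_*\>)+\tO(\eta).
\]
The claim now follows from Theorem~\ref{thm:chain}.

\emph{Smoothing and extension.} The map $Q_0$ is $\tO(1)$-Lipschitz. A projection on a bounded convex set is $\frac12$-H\"older in the set. By Lemma~\ref{lem:tilt}, $Q_1$ is therefore $\frac12$-H\"older on $\mathbb D$ with constant $\tO(1)$. Mollification gives a $T^{O(K)}$-Lipschitz map $Q_2$ with $|Q_2-Q_1|_1\le\lambda\eps/3$. Hence $J(\zeta,Q_2(\zeta))\le\lambda(\ALG+3\eps)$ on $\mathbb D$.

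For general $\zeta$, let $\zeta^\flat$ be its projection on $\mathbb D$, let $\Delta=\zeta-\zeta^\flat$, and define
\[
Q(\zeta)=Q_2(\zeta^\flat)-A(1+|\Delta|)^D\overline\Delta .
\]
Since $|\zeta_{ab}|\ge2$ whenever $\Delta_{ab}\ne0$, the last term lowers $J$ by at least $A(1+|\Delta|)^D|\Delta|$. Moving from $\zeta^\flat$ to $\zeta$ raises $J(\cdot,Q_2(\zeta^\flat))$ by at most $\tO(1)(1+|\Delta|)^D|\Delta|$. A sufficiently large $A\lesssim1$ gives the result.
\end{proof}

Every $R$ in \eqref{eq:path} is an average of matrices $xx^{\sf T}$, so $-\Re Q\cdot R\le\Gamma(Q)$. Lemma~\ref{lem:contour} thus applies to all these $R$ with the same contour. Insert it in \eqref{eq:path} and use \eqref{eq:tensor}. The Jacobian and the integration in dimension $2d=O(T^2)$ cost a factor $e^{CT^2\log N}$, so
\[
\E\,e^{\lambda H_N(\bs)}\le\exp\big\{N\lambda(\ALG+3\eps)+CT^2\log N\big\}.
\]
Take $c=1/(20K)$, so that $\lambda\ge N^{-1/4}$. Markov's inequality bounds the probability of $H_N(\bs)\ge N(\ALG+4\eps)$ by $e^{-N^{2/3}}$. Renaming $\eps$ proves Theorem~\ref{thm:main}.\qed

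\section{Absence of stable fixed points}\label{sec:fixed}

From now on we fix a chain as in Theorem~\ref{thm:chain}. The map $v\mapsto\bigoplus_p\sqrt p\,c_pv^{\otimes(p-1)}$ on $\cH$ has kernel $\xi'$. By \eqref{eq:sc}, the images of the $v_j$, multiplied by $\theta_j$, have the same Gram matrix as the $w_j$ up to $\tO(\eta)$. The square roots of the two Gram matrices then differ by $\tO(\eta^{1/2})$. Composing with a suitable isometry into $\fh$, we obtain a map $u:\cH\to\fh$ with
\begin{equation}\label{eq:u}
\<u(v),u(v')\>=\xi'(\<v,v'\>),\qquad w_j=\theta_ju(v_j)+\tO(\eta^{1/2})\quad(j\le T).
\end{equation}
The operator $h_T(u(v))$ plays the role of the cavity field at $v$.

\begin{proposition}\label{prop:fixed}
Let $v\in\cH$, $q=|v|^2\le1$, $a=\xi''(q)$ and $h=h_T(u(v))$. Let $f$ be odd and smooth, with $f'>0$, and with $1/f'$ and the first four derivatives of $f$ bounded by $\tO(1)$. Suppose that, for a constant $c_0=c_0(\xi,\eps)\in(0,1)$,
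\[
|v-f(h)\Omega|\lesssim\eta^{1/4},\qquad a\<f'(h)^2\>\le1-c_0 .
\]
Then $q<T^{-2}$.
\end{proposition}

Put $\delta=\eta^{1/8}$ and assume, for contradiction, that $q\ge T^{-2}$. We will show that the responses $y_k=\Im\<v_k,v\>$ are all negligible. Then $h$ is Gaussian, which is incompatible with stability.

\subsection{A linear equation for the responses}

Commuting $e^{\pm\phi(u(v))}$ through the factors of $U_T$ gives $|e^{\pm h}\Omega|\le e^{CT}$. We may therefore modify $f$ outside $[-T^2,T^2]$ so that $f'-1$ is supported in $[-2T^2,2T^2]$. The hypotheses persist, after halving $c_0$. Put $s_0=c_0/(4\sup f')$. For complex $s$ with $\Re s\ge-s_0$ and $|s|\lesssim1$, define
\begin{equation}\label{eq:chi}
\chi_s=\frac{f'(h)}{1+sf'(h)},\qquad\text{so that}\quad \Im\chi_s=-|\chi_s|^2\Im s,\quad a\<|\chi_s|^2\>\le1-c_0/2 .
\end{equation}
The function $f'/(1+sf')$ is the Fourier transform of a measure whose mass and first absolute moment are $\tO(1)$. Let $g$ be this function, its real or imaginary part, or $f$ itself. Duhamel's formula for $e^{ith}$ gives, for self-adjoint $Y$,
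\begin{equation}\label{eq:duh}
\begin{gathered}
\|[Y,g(h)]\|\lesssim\|[Y,h]\|,\qquad\|g(h+Y)-g(h)\|\lesssim\|Y\|,\\
\|[Y,f(h)]-f'(h)[Y,h]\|\lesssim\|[h,[Y,h]]\| .
\end{gathered}
\end{equation}
Let $\kappa_k=2\theta_k\xi''(\Re\<v_k,v\>)$. By \eqref{eq:ccr} and \eqref{eq:u}, for $0\le l\le T$,
\begin{equation}\label{eq:rho}
h=h_l(u(v))+\sum_{l<k\le T}\rho_kx_k,\qquad\rho_k=2\Im\<w_k,u(v)\>=\kappa_ky_k+\tO(\delta^2+y_k^2).
\end{equation}

We prove $y_j=\tO(\delta^2)$ by downward induction on $j\le T$. The induction hypothesis is only that $|y_k|\le\delta$ for $j<k\le T$, so the implicit constants do not accumulate. Below, the indices $l,k,r$ lie in $\{j,\dots,T\}$ unless stated otherwise.

We have $[x_l,h]=\sum_{k>l}\rho_k[x_l,x_k]$, which has norm $\tO(\delta)$. Hence $\|[h,[x_l,h]]\|\lesssim\delta^2$. Since $y_l=\frac1{2i}\<[x_l,f(h)]\>+\tO(\delta^2)$, \eqref{eq:duh} gives
\begin{equation}\label{eq:ladder0}
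y_l=\sum_{k>l}\kappa_ky_k\,\tfrac1{2i}\<f'(h)[x_l,x_k]\>+\tO(\delta^2).
\end{equation}

Let $\omega=\Im\<\cdot,\cdot\>$, let $P$ be the orthogonal projection on $v^\perp$, and let $e_k=Pv_k$. Call a self-adjoint $Y$ \emph{almost central} if $|Y\Omega|\lesssim1$ and $\|[Y,h]\|\lesssim\delta$. If $Y,Y'$ are almost central with bounded commutator, and $g(h)$ is $\Re\chi_s$ or $\Im\chi_s$, then
\begin{equation}\label{eq:central}
\omega\big(PY\Omega,\,g(h)PY'\Omega\big)=\tfrac1{2i}\<g(h)[Y,Y']\>+\tO(\delta).
\end{equation}
To see this, note that $\Im\<v,Y\Omega\>=\tO(\delta)$. So $PY\Omega=(Y-tf(h))\Omega+\tO(\delta)$ for a real $t=\tO(1)$. Subtracting $tf(h)$ from $Y$ preserves almost centrality and changes $[Y,Y']$ by $\tO(\delta)$, and likewise for $Y'$. We may therefore omit $P$. The left side then equals $\frac1{2i}\<Yg(h)Y'-Y'g(h)Y\>$, and \eqref{eq:duh} applies.

Regard $\cH$ as a real Hilbert space with inner product $\Re\<\cdot,\cdot\>$, and complexify it. Real-linear operators extend linearly and $\omega$ extends bilinearly. The imaginary parts of $s$ and $\chi_s$ will act through the \emph{new} imaginary unit. Define the strictly upper triangular matrix
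\[
L(s)_{lk}=\mathbf 1_{l<k}\,\kappa_k\,\omega(e_l,\chi_se_k),
\]
which is holomorphic in $s$. By \eqref{eq:central}, equation \eqref{eq:ladder0} reads $(1-L(0))y=\tO(\delta^2)$. The induction is thus completed by the next lemma.

\subsection{A polynomial bound on the resolvent}

\begin{lemma}\label{lem:resolvent}
Under the induction hypothesis, $\|(1-L(0))^{-1}\|\lesssim1$.
\end{lemma}
\begin{proof}
For $x\in\cH$, let $\dot u(x)$ be the derivative of $u$ at $v$ in the direction $Px$. This map is complex-linear, and \eqref{eq:u} gives
\begin{gather*}
\<u(v),\dot u(x)\>=0,\qquad\<\dot u(x),\dot u(x')\>=a\<Px,Px'\>,\\
\<w_k,\dot u(x)\>=\theta_k\xi''(\<v_k,v\>)\<e_k,x\>+\tO(\delta)|x|\qquad(1\le k\le T).
\end{gather*}
Define real-linear operators $B_lx=Ph_l(\dot u(x))\Omega$. By \eqref{eq:ccr},
\begin{equation}\label{eq:B}
B_lx=Pb^*(\dot u(x))\Omega+2\sum_{k=1}^l\theta_k\Im\big(\xi''(\<v_k,v\>)\<e_k,x\>\big)e_k+\tO(\delta)|x| .
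\end{equation}
Write $B^\dagger$ for the adjoint with respect to $\omega$, so that $\omega(Bx,x')=\omega(x,B^\dagger x')$. We need three facts.
\begin{itemize}
\item[$(a)$] $B_l-B_{l-1}=\kappa_l\,\omega(e_l,\cdot)e_l+\tO(\delta)$ for $l>j$. This follows from \eqref{eq:B} and $|y_l|\le\delta$.

\item[$(b)$] $\omega(e_l,\chi_sB_lx)=\tO(\delta)|x|$ and $B_l^\dagger\chi_sB_l=a\<\chi_s\>P+\tO(\delta)$. Indeed, let $|x|\le1$. The field $h_l(\dot u(x))$ commutes with $h_l(u(v))$, and by \eqref{eq:ccr} its commutator with each $x_k$ is $\tO(1)$. It is therefore almost central by \eqref{eq:rho}. Both claims now follow from \eqref{eq:central} and \eqref{eq:ccr}.

\item[$(c)$] $B_l+B_l^\dagger=W_l+\tO(\delta)$ for a Hermitian operator $W_l$ on $\cH$. The first term of \eqref{eq:B} is complex-linear, so its $\omega$-adjoint is its usual adjoint. Each remaining term is a real combination of $\omega(e_k,\cdot)e_k$ and $\Re\<e_k,\cdot\>e_k$. Adding the $\omega$-adjoint turns the former into $0$ and the latter into $\<e_k,\cdot\>e_k$.
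\end{itemize}
Fact $(c)$ needs no information about $y_k$ for $k\le j$. This is what allows the induction to proceed.

From $(b)$ and $(c)$ we obtain the factorization
\[
(1-B_l^\dagger\chi_s)\,\chi_s^{-1}(1-\chi_sB_l)=f'(h)^{-1}-W_l+s+a\<\chi_s\>P+\tO(\delta).
\]
By \eqref{eq:chi}, the imaginary part of the main term is $(1-a\<|\chi_s|^2\>P)\Im s$. It is definite, of modulus at least $c_0|\Im s|/2$. So whenever $|\Im s|\ge\delta^{1/2}$ we have $|x|\lesssim|(1-\chi_sB_l)x|/|\Im s|$. When $|\Im s|>\|B_l\|$, the operator $1-\chi_sB_l$ is invertible by a Neumann series. The method of continuity along vertical segments now gives
\begin{equation}\label{eq:inv}
\|(1-\chi_sB_l)^{-1}\|\lesssim1/|\Im s|\qquad\text{for }|s|=s_0,\ |\Im s|\ge\delta^{1/2}.
\end{equation}

For such $s$, suppose that $(1-L(s))z=z^\circ$, and let $Z_l=\sum_{k>l}\kappa_kz_ke_k$. By $(a)$ and $(b)$, for $k>l$,
\[
\omega(e_k,\chi_sB_lx)=\sum_{l<r<k}\kappa_r\,\omega(e_r,x)\,\omega(e_r,\chi_se_k)+\tO(\delta)|x| .
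\]
Multiply by $\kappa_kz_k$, sum over $k>l$, and use the equation for $z$. This gives
\[
\omega\big(Z_l,(1-\chi_sB_l)x\big)=\sum_{r>l}\kappa_rz_r^\circ\,\omega(e_r,x)+\tO(\delta)|z||x| .
\]
Choose $x=(1-\chi_sB_l)^{-1}\chi_se_l$. The left side becomes $z_l^\circ-z_l$. By \eqref{eq:inv}, $|z|\lesssim(|z^\circ|+\delta|z|)/|\Im s|$, and the last term can be absorbed. Thus $\|(1-L(s))^{-1}\|\lesssim1/|\Im s|$.

The rest of the circle $|s|=s_0$ has relative length $\tO(\delta^{1/2})$. There, nilpotency of $L(s)$ gives $\log\|(1-L(s))^{-1}\|\le CT\log T$. The function $\log\|(1-L(s))^{-1}\|$ is subharmonic in the disc, and $\log(s_0/|\Im s|)$ has mean $\log2$ on the circle. The sub-mean inequality at $s=0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
We have shown that $y_k=\tO(\delta^2)$ for every $k\le T$. By \eqref{eq:rho}, $\|h-\phi(u(v))\|\lesssim\delta^2$. In the state $\Omega$, the field $\phi(u(v))$ has the law of $Z\sim\mathsf N(0,\xi'(q))$. Since $f$ is odd, \eqref{eq:duh} and the Gaussian Poincar\'e inequality give
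\[
q=\E f(Z)^2+\tO(\delta^2)\le\xi'(q)\,\E f'(Z)^2+\tO(\delta^2)\le(1-c_0)q+\tO(\delta^2).
\]
The last step uses $\xi'(q)\le q\xi''(q)$. This contradicts $q\ge T^{-2}$.
\end{proof}

\section{The variational principle and proof of Theorem \ref{thm:chain}}\label{sec:ascent}

\subsection{A strict supersolution}

The Legendre transform of $\Phi_\gamma$ solves a Hamilton--Jacobi--Bellman equation \cite[Section 7]{EMS}. We need a smooth version with some slack.

\begin{lemma}\label{lem:V}
There are a smooth $\gamma\ge0$ on $[0,1]$ and a smooth $V:[0,1]\times\R\to\R$, even in $z$, such that $V(0,0)\le\ALG+\eps$ and $V(1,\pm1)\ge-\eps$. The function $\chi^\circ=-1/\partial_z^2V$ lies between two positive constants, and
\begin{equation}\label{eq:hjb}
-2\partial_tV(t,z)\ge\xi''(t)\chi^\circ(t,z)+\xi''(t)\gamma(t)(z^2-t)+\eps .
\end{equation}
Moreover $\partial_z^kV$ is bounded for each $k\ge2$, the functions $\partial_t\partial_zV$ and $\partial_t\partial_z^2V$ are $O(1+|z|)$, and $\partial_tV$ and $\partial_t^2V$ are $O(1+z^2)$.
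\end{lemma}
\begin{proof}
The functional $\Par$ is continuous in the norm $\|\xi''\gamma\|_{L^1}$ \cite[Section 6.1]{EMS}. So there is a smooth $\gamma\ge0$ with $\Par(\gamma)\le\ALG+\eps/2$. For small $\kappa>0$, let $\Phi$ solve \eqref{eq:pde} with $\Phi(1,x)=\kappa\log(2\cosh(x/\kappa))$. Then $\Phi$ is even, convex and $1$-Lipschitz in $x$, and $\Phi(0,0)\le\Phi_\gamma(0,0)+\kappa$. After the time change $t\mapsto\xi'(t)$ the equation is uniformly parabolic, so all $x$-derivatives of $\Phi$ are bounded. The equation then bounds the time derivatives.

Put $M=2\max\xi''\gamma$, $k(t)=\kappa e^{-Mt}$, and
\[
V(t,z)=\min_x\Big\{\Phi(t,x)+\frac{k(t)x^2}2-xz\Big\}-\frac12\int_t^1s\,\xi''(s)\gamma(s)\,\de s-\eps t .
\]
At the minimizer, $z=\partial_x\Phi+kx$ and $\chi^\circ=\partial_x^2\Phi+k$. The derivative bounds follow by implicit differentiation, and the two boundary values are immediate. Also $z^2-(\partial_x\Phi)^2\le k+2kx^2$. Therefore
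\begin{align*}
-2\partial_tV&=\xi''(\chi^\circ-k)+\xi''\gamma\big((\partial_x\Phi)^2-t\big)+Mkx^2+2\eps\\
&\ge\xi''\chi^\circ+\xi''\gamma(z^2-t)+2\eps-k\xi''(1+\gamma).
\end{align*}
This gives \eqref{eq:hjb} for small $\kappa$.
\end{proof}

\subsection{Gradient ascent from the output}

Let $\sigma=x_{T+1}=U_T^*X_{T+1}U_T$. We construct self-adjoint operators $m_0,m_1,\dots$ and fields $z_n=h_T(u(m_n\Omega))$. Each $m_n$ will be an explicit smooth function of $\sigma,z_0,\dots,z_{n-1}$, with bounded derivatives in the $z_k$. Inductively, the numbers $q_{nk}=\<m_n\Omega,m_k\Omega\>$ are real. By \eqref{eq:ccr} and \eqref{eq:u}, all these operators then commute. We treat them as random variables, with $\E=\<\cdot\>$ and $|m|^2=\E m^2$. Let $\partial_k$ be the derivative in $z_k$, and put $r_{nk}=\E\,\partial_km_n$.

Define
\[
\cE(m)=2\sum_{j\le T}\theta_j\Im\xi(\<v_j,m\Omega\>).
\]
Our goal is to bound $\cE(\sigma)$. Let $m$ be one of the functions just described, or a difference of two of them, and suppose $|m_n|\le1$. Write $z_n=\mathsf b+\mathsf b^*$ with $\mathsf b=U_T^*b(u(m_n\Omega))U_T$. Then $\E[mz_n]=2\Re\<m\Omega,\mathsf b\Omega\>+\<[m,\mathsf b^*]\>$. By \eqref{eq:ann} and \eqref{eq:u}, this is the integration by parts formula
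\begin{equation}\label{eq:stein}
\E[mz_n]=\nabla\cE(m_n)[m]+\sum_k\E[\partial_km]\,\xi'(q_{nk})+\tO(\eta^{1/2})|m| .
\end{equation}

Put $q_0=(1-T^{-2})^2$. For $q=|m|^2\le1$, let
\[
\cV(m)=\E V(q,m)-T^8(q-q_0)_+^2,\qquad\beta(m)=-2\E\,\partial_tV(q,m)+4T^8(q-q_0)_+ .
\]
The gradient of $\cV$ in $L^2$ is $\partial_zV(q,m)-\beta(m)m$, and it is $\tO(1)$-Lipschitz. Averaging \eqref{eq:hjb} at $t=q$ removes the term containing $\gamma$:
\begin{equation}\label{eq:beta}
\beta(m)\ge\xi''(q)\,\E\chi^\circ(q,m)+\eps .
\end{equation}
Take $\alpha=T^{-k_*}$, where $k_*$ is a large absolute constant chosen before $K$. Starting from $m_0=(1-T^{-2})\sigma$, set
\begin{align*}
m_{n+1}&=m_n+\alpha g_n,\qquad g_n=z_n+\sum_{k<n}r_{nk}\xi''(q_{nk})m_k+\nabla\cV(m_n),\\
F_n&=\cE(m_n)+\sum_{k<n}r_{nk}\xi'(q_{nk})+\cV(m_n).
\end{align*}
These are the state evolution equations for gradient ascent on the sum of the Hamiltonian and the potential $\cV$. All scalar coefficients are held fixed when $\partial_k$ is taken.

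To bound the responses, let $(S_n)$ be a semicircular family with covariance $\xi''(q_{nk})$, free from the algebra $L^\infty$ of our random variables. Let $\tau$ be the trace on the free product and $\mathsf E$ the conditional expectation onto $L^\infty$; see \cite{MS}. Put
\[
D_n=1/\chi^\circ(q_{nn},m_n)+\beta(m_n),\qquad M_n=1-\alpha(D_n-S_n).
\]

\begin{lemma}\label{lem:response}
Suppose $|m_k|\le1$ for $k\le n$. Then $\eps\le D_k-S_k\lesssim1$ and $r_{n+1,k}=\alpha\tau(M_n\cdots M_{k+1})$ for $k\le n$. In particular $|r_{n+1,k}|\le\alpha(1-\alpha\eps)^{n-k}$ and $\sum_k|r_{n+1,k}|\le1/\eps$.
\end{lemma}
\begin{proof}
We have $\partial_km_{k+1}=\alpha$ and, for $n>k$,
\[
\partial_km_{n+1}=(1-\alpha D_n)\partial_km_n+\alpha\sum_{k<l<n}r_{nl}\xi''(q_{nl})\partial_km_l .
\]
The free Wick rule gives
\[
\mathsf E[S_nM_{n-1}\cdots M_{k+1}]=\alpha\sum_{k<l<n}\xi''(q_{nl})\,\tau(M_{n-1}\cdots M_{l+1})\,\mathsf E[M_{l-1}\cdots M_{k+1}].
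\]
By induction, $\partial_km_{n+1}=\alpha\mathsf E[M_n\cdots M_{k+1}]$.

For the lower bound we follow Lehner \cite{Leh}. Realize $S_k=\ell+\ell^*$, where $\ell$ is a creation operator with $\ell^*A\ell=\xi''(q_{kk})\E A$ for $A\in L^\infty$. Take $A=\chi^\circ(q_{kk},m_k)$. Positivity of $(A^{-1/2}-A^{1/2}\ell)^*(A^{-1/2}-A^{1/2}\ell)$ gives $S_k\le A^{-1}+\xi''(q_{kk})\E A$. By \eqref{eq:beta}, $D_k-S_k\ge\eps$. The upper bound is clear, and so $\|M_k\|\le1-\alpha\eps$.
\end{proof}

Suppose now that $|m_k|\le1$ for $k\le n+1$, and let $\Delta=\alpha g_n$. The middle term of $F_n$ increases by
\[
\sum_{k\le n}\E[\partial_k\Delta]\,\xi'(q_{n+1,k})+\sum_{k<n}r_{nk}\big(\xi'(q_{n+1,k})-\xi'(q_{nk})\big).
\]
Apply \eqref{eq:stein} to the first sum, and use $|z_{n+1}-z_n|\lesssim|\Delta|$. Apply Taylor's formula and Lemma~\ref{lem:response} to the second. We find
\begin{equation}\label{eq:ascent}
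F_{n+1}-F_n=\E[\Delta g_n]+\tO\big(|\Delta|^2+\eta^{1/2}|\Delta|\big)\ge\frac\alpha2|g_n|^2-\tO(\alpha\eta).
\end{equation}

Run the iteration for $\lceil\alpha^{-1}\eta^{-1/2}\rceil$ steps, so that the errors in \eqref{eq:ascent} add up to $\tO(\eta^{1/2})$. It stays in the unit ball. Indeed, if $q_{kk}\le(1+q_0)/2$ for all $k\le n$, then $|g_n|\lesssim1$, and the choice of $\alpha$ gives $|m_{n+1}|\le1$. Then
\[
-CT\le F_0-1\le F_{n+1}\le CT-T^8(q_{n+1,n+1}-q_0)_+^2,
\]
which restores $q_{n+1,n+1}\le(1+q_0)/2$.

It follows that $\sum_n\alpha|g_n|^2\lesssim1$. Divide the run into windows of $\lceil T/\alpha\rceil$ steps. In one of them all $|g_k|$ are $\tO(\eta^{1/4})$, and hence so are all differences $|m_k-m_l|$. Let $n$ be the last step of this window. We also record that
\begin{equation}\label{eq:lower}
F_n\ge F_0-o(1)\ge\cE(\sigma)-\eps-o(1)\qquad\text{as }T\to\infty .
\end{equation}

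\subsection{The ascent ends at a stable fixed point}

Write $m,q,D,S,\beta$ for the quantities at step $n$, and let $a=\xi''(q)$. By Lemma~\ref{lem:response}, the steps before the window carry total response $\tO(e^{-\eps T})$. Within the window, $M_k-M_n$ has norm $\tO(\eta^{1/4})$ in $L^2(\tau)$. Since $\tau$ is a trace and the $M_k$ are contractions, we may replace each $M_k$ by $M_n$, one at a time. Summing the geometric series gives
\begin{equation}\label{eq:ons}
\sum_{k<n}r_{nk}\xi''(q_{nk})m_k=bm+\tO(\eta^{1/4}),\qquad b=a\,\tau\big((D-S)^{-1}\big).
\end{equation}

For $t>-\eps$, the free Wick rule gives the Dyson equation
\[
\mathsf E\big[(D+t-S)^{-1}\big]=\frac1{D+t-b_t},\qquad b_t=a\,\tau\big((D+t-S)^{-1}\big).
\]
In particular $D>b$ and $b=a\E(D-b)^{-1}$. Differentiate at $t=0$, and put $Y=a\,\tau((D-S)^{-2})\le\xi''(1)/\eps^2$. We get
\begin{equation}\label{eq:stable}
a\,\E(D-b)^{-2}=\frac Y{1+Y}\le1-2c_0,\qquad c_0=\frac{\eps^2}{2(\eps^2+\xi''(1))}.
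\end{equation}
The convex function $b'\mapsto a\E(D-b')^{-1}$ thus has slope less than one at its fixed point $b$. So it exceeds $b'$ for all $b'<b$. At $b'=a\E\chi^\circ(q,m)$ it is at most $b'$, by \eqref{eq:beta}. Hence $b\le a\E\chi^\circ(q,m)\le\beta-\eps$.

Let $f$ be the inverse of the odd function $z\mapsto-\partial_zV(q,z)+(\beta-b)z$. The derivative of the latter lies between $\eps$ and $\tO(1)$, and its higher derivatives are bounded. By \eqref{eq:ons},
\[
g_n=z_n-f^{-1}(m)+\tO(\eta^{1/4}),\qquad\text{so}\qquad|m-f(z_n)|\lesssim\eta^{1/4}.
\]
Moreover $f'(f^{-1}(m))=(D-b)^{-1}$, so \eqref{eq:stable} implies $a\E f'(z_n)^2\le1-c_0$. Proposition~\ref{prop:fixed}, applied to $v=m\Omega$, shows that $q<T^{-2}$.

Finally, we have $\xi(t)=O(t^2)$ and $\xi'(t)=O(|t|)$ near zero, and $V(q,z)\le V(q,0)$. Therefore
\[
F_n\le CTq+C\sqrt q+V(q,0)\le\ALG+\eps+o(1).
\]
Together with \eqref{eq:lower}, this gives $\cE(\sigma)\le\ALG+3\eps$ for large $T$. Renaming $\eps$ proves Theorem~\ref{thm:chain}.\qed

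\end{document}
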